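\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Moment thresholds for perfect change point estimation\\ in short stationary panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the moment conditions for change point estimation in short panels can be lowered. The data are $d$ independent panels of fixed length $n$ with one common change in location. Each panel has its own level, its own jump and its own strictly stationary noise, with unknown serial dependence and $p$-th absolute moment at most one. For all $n\ge3$ and $p>0$ we find the minimax order, as $d\to\infty$, of the smallest change that can be dated exactly, measured by the root mean square of the jumps capped at one. The Gaussian order $d^{-1/4}$ requires exactly four moments if $n\le5$ and exactly two if $n\ge6$. With fewer moments the order is $d^{-p/(3p+2)}$ for $n\ge6$, while for $n\le5$ it is $d^{-(p-1)/(3p)}$ if $p>1$ and $1/\log d$ if $p=1$.

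For $n\le5$ we construct noise with Cauchy-type tails that rules out perfect estimation by any method. For $n\ge6$, tightness of the noise is enough for perfect estimation. If $n\ge7$ and the change is known not to be at the first or last possible position, a sign statistic attains the order $d^{-1/4}$ under tightness alone.

\paragraph{Keywords:} Panel data, Change point estimation, Perfect estimation, Minimax lower bound, Heavy tails, Serial dependence, CUSUM
\end{abstract}

\section{Introduction}

This paper concerns the limits of exact change point estimation in panel data. Many short series shift their levels at one common time point, by amounts that may differ in size and sign. The length $n$ of the series is fixed and their number $d$ grows. We want to know what must be assumed about the noise for the time point to be recoverable, and how small the shifts may then be.

Consistency in this framework was established by \citet{Bai} for least squares and by \citet{BV} for the weighted group fused LASSO. \citet{Tor} linked both methods to weighted CUSUM estimates. He introduced the term \emph{perfect estimation} for consistency at every location and every noise to change ratio, and showed that under serial dependence only one covariance-based weighting can have this property. His consistency results assume four moments. For fixed $n$ and moments of order above four, \citet[Remarks 2.1 and 2.2 of the preprint]{HHRW} obtain consistency if the sum of squared jumps grows faster than $d^{1/2}$ for uncorrelated noise, and faster than $d$ for dependent noise. \citet{PP} treat dependent short panels whose changes are large enough relative to the noise.

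Optimality has mostly been studied for the related testing problem. For fixed $n$ and independent Gaussian noise, a dense change is detectable once the root mean square jump is of order $d^{-1/4}$ \citep{LGS}. The closest result to ours is due to \citet{LCWY}. For independent, not necessarily identically distributed noise entries with unit variance and $p\ge2$ bounded moments, their rate gives the order $\max(d^{1/p-1/2},d^{-1/4})$. They also discuss temporal dependence and infinite variance, and show that heavy tails cost less when the change keeps a logarithmic distance from the ends of the sample. The robust tests of \citet{YC} and \citet{JWS} are designed for long series, and \citet{RPR} give sharp results on exact dating in long sparse Gaussian panels. In short panel econometrics, stationarity of the errors is a familiar source of identification \citep{Manski,CFHN,KT}.

We assume that the panels are independent and that each noise sequence is strictly stationary. Nothing else is assumed about serial dependence, and the noise law may vary between panels. Under a bound on the $p$-th moment we obtain the following orders for the smallest change that can be dated exactly. Every rate has matching upper and lower bounds.
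\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c|c}
 & $p<1$ & $p=1$ & $1<p<2$ & $2\le p<4$ & $p\ge4$\\\hline
$3\le n\le5$ & does not vanish & $1/\log d$ & \multicolumn{2}{c|}{$d^{-(p-1)/(3p)}$} & $d^{-1/4}$\\\hline
$n\ge6$ & \multicolumn{3}{c|}{$d^{-p/(3p+2)}$} & \multicolumn{2}{c}{$d^{-1/4}$}\\\hline
$n\ge7$, change not at an edge & \multicolumn{5}{c}{$d^{-1/4}$}
\end{tabular}
\end{center}
So for panels of length at most five, the four moments of \citet{Tor} are exactly what the Gaussian rate requires, and one moment is exactly what perfect estimation requires. A sixth observation lowers these numbers to two and zero. Weighted CUSUM and denoising estimates with non-random weights attain none of the vanishing rates with $p<4$ in the first two rows.

The main step is the lower bound for $n=5$. There we solve an elliptic system for the characteristic functions of the noise, which makes a change after the second observation look like a change after the third.

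\subsection{Basic setup}

Let $n\ge3$. We observe
\begin{equation}\label{eq:model}
Y_{i,k}=\mu_k+\Delta_k\ind\{i>u\}+\eps_{i,k},\qquad i=1,\dots,n,\quad k=1,\dots,d.
\end{equation}
The change point $u\in\{1,\dots,n-1\}$, the levels $\mu_k\in\R$ and the jumps $\Delta_k\in\R$ are deterministic and unknown.

\begin{assumption}\label{as:stat}
The sequences $\{\eps_{i,k}\}_{i\in\mathbb Z}$, $k=1,2,\dots$, are independent of each other, and each of them is strictly stationary.
\end{assumption}

\begin{assumption}\label{as:mom}
For a given $p>0$ we have $E|\eps_{1,k}|^p\le1$ for all $k$.
\end{assumption}

The bound $1$ only fixes the unit of measurement. We do not require centering, since a mean can be moved into $\mu_k$. Unlike \citet{Tor}, we assume strict stationarity and exclude dependence between panels, but we need no common covariance structure.

The size of the change is
\[
\bar\Delta_d=\Big(\frac1d\sum_{k=1}^d\min(\Delta_k^2,1)\Big)^{1/2}.
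\]
The cap keeps a few huge jumps, which resemble outliers, from counting as a large change. For $0<\rho\le1$ the minimax error probability is
\[
R_d(\rho)=\inf_{\hat u}\ \sup P(\hat u\ne u).
\]
The infimum is over all estimates, and the supremum is over all models \eqref{eq:model} with $\bar\Delta_d\ge\rho$ that satisfy Assumptions \ref{as:stat} and \ref{as:mom}.

\subsection{Notation}

We put $m=n-1$ and work with the increments
\[
X_{i,k}=Y_{i+1,k}-Y_{i,k}=\xi_{i,k}+\Delta_k\ind\{i=u\},\qquad \xi_{i,k}=\eps_{i+1,k}-\eps_{i,k},
\]
for $i=1,\dots,m$. The Euclidean norm is $|\cdot|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is the squared Hellinger distance. Positive constants $c,C$ may change between lines and depend only on $n$ and $p$, unless we say otherwise.

Section \ref{sec:seg} defines the estimates, states the results and compares them with CUSUM and denoising. Section \ref{sec:concl} is a short summary, and Section \ref{sec:proofs} contains all proofs.

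\section{Segmentation of heavy-tailed panels}\label{sec:seg}

\subsection{Estimates based on increments}

Our estimates compare candidate locations in pairs. To each pair $v<w$ we assign a statistic $T$ and one \emph{favoured} member of the pair. The favoured member wins if $T$ exceeds a threshold, and otherwise the other member wins. The estimate is the candidate that wins all of its comparisons, or $1$ if there is none.

The following informal principle guides the choice of $T$. Small jumps of both signs are visible only at second order. The first-order effect of a jump on $ET$ should therefore nearly vanish for every stationary noise law. Longer panels allow this with more slowly growing functions of the data.

\paragraph{A truncated square ($n\ge3$).}
For $L,\ell\ge1$ let
\[
\lambda(x)=\min\Big\{1,\Big(1-\frac{\log(|x|/L)}{\ell}\Big)_+\Big\},\qquad \psi(x)=x\lambda(x),\qquad g(x)=\int_0^x\psi(y)\,dy,
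\]
with $\lambda(0)=1$. We use $T=\sum_kg(X_{v,k})-\sum_kg(X_{w,k})$, favour $v$, and call the estimate $\hat u^{\rm square}$.

\paragraph{A function of linear growth ($n\ge6$).}
Let $\Omega(x)=(1+x^2)^{1/2}$, and let $\bar x$ be the point of $[-M,M]$ nearest to $x$. Put
\begin{equation}\label{eq:f}
f(x,y)=\Omega(\bar x)-\bar x\,\Omega'(y),\qquad F(i,j)=\sum_{k=1}^df(X_{i,k},X_{j,k}).
\end{equation}
Apart from the truncation and a function of $y$, this is the Bregman divergence of $\Omega$ \citep{Bregman}. The estimate $\hat u^{\rm linear}$ uses the following comparisons.
\begin{center}
\begin{tabular}{l|l|c}
pair & $T$ & favoured\\\hline
$v+2\le w<m$ & $F(v,v+1)-F(w,w+1)$ & $v$\\
$v+2\le w=m$, $v>1$ & $F(v,v-1)-F(w,w-1)$ & $v$\\
$v=1$, $w=m$ & $F(1,2)-F(2,3)$ & $v$\\
$w=v+1\le m-2$ & $F(w,w+1)-F(w+1,w+2)$ & $w$\\
$w=v+1\ge m-1$ & $F(v,v-1)-F(v-1,v-2)$ & $v$
\end{tabular}
\end{center}
The last row needs $m\ge5$. For $n=5$ it is not available for the pair $\{2,3\}$.

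\paragraph{A sign statistic ($n\ge7$, candidates $2,\dots,n-2$).}
With independent standard normal variables $Z_1,Z_2$, define
\begin{align*}
f_1(x,y)&=E\big[\sgn(Z_1-x)\sgn(x+y-Z_1-Z_2)\big],\\
f_2(x,y)&=E\big[\sgn(Z_2-y)\sgn(x+y-Z_1-Z_2)\big],\\
W(i,h)&=\sum_k\big[f_1(X_{i-h,k},X_{i,k})+f_2(X_{i,k},X_{i+h,k})\big],\\
W_0(j)&=\sum_k(f_1+f_2)(X_{j,k},X_{j+2,k}).
\end{align*}
The estimate $\hat u^{\rm sign}$ uses the following comparisons for $2\le v<w\le m-1$.
\begin{center}
\begin{tabular}{l|l|c}
pair & $T$ & favoured\\\hline
$w\ge v+2$ & $W(v,1)-W(w,1)$ & $v$\\
$w=v+1$, $3\le v\le m-3$ & $W(v,2)-W(w,2)$ & $v$\\
$v=2$, $w=3$ & $W(3,2)-W_0(4)$ & $w$\\
$v=m-2$, $w=m-1$ & $W(m-2,2)-W_0(m-5)$ & $v$
\end{tabular}
\end{center}

\subsection{Theoretical analysis}

\paragraph{Minimax rates.}
We begin with error bounds for finite $d$.

\begin{proposition}\label{prop:upper}
Let Assumptions \ref{as:stat} and \ref{as:mom} hold, and let $\bar\Delta_d\ge\rho>0$. The truncation parameters and thresholds can be chosen, depending only on $p$, $\rho$ and $d$, such that
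\begin{enumerate}
\item $P(\hat u^{\rm square}\ne u)\le C\rho^{-3p/(p-1)}/d$ if $n\ge3$ and $1<p\le4$;
\item $P(\hat u^{\rm square}\ne u)\le e^{C/\rho}/d$ if $n\ge3$ and $p=1$;
\item $P(\hat u^{\rm linear}\ne u)\le C\rho^{-3-2/p}/d$ if $n\ge6$ and $0<p\le2$.
\end{enumerate}
\end{proposition}

Our main result shows that the resulting rates cannot be improved.

\begin{theorem}\label{thm:main}
Fix $n\ge3$ and $p>0$, and put
\[
\rho_d=\begin{cases}
d^{-1/4},& n\le5,\ p\ge4\quad\text{or}\quad n\ge6,\ p\ge2,\\
d^{-(p-1)/(3p)},& n\le5,\ 1<p<4,\\
1/\log d,& n\le5,\ p=1,\\
d^{-p/(3p+2)},& n\ge6,\ 0<p<2.
\end{cases}
\]
In these cases, for every $\alpha\in(0,1/2)$ there are $c,C>0$, depending on $n,p,\alpha$, such that for all large $d$
\[
R_d(C\rho_d)\le\alpha\qquad\text{and}\qquad R_d(c\rho_d)\ge\tfrac12-\alpha .
\]
In the remaining case $n\le5$, $p<1$, there is $c>0$ such that $R_d(c)\ge\frac12-e^{-d/8}$ for all $d$.
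\end{theorem}

\begin{remark}\label{rem:white}
Each lower bound holds even if $u$ is known to be one of two given points, and it uses at most three noise laws for each of them. For $n\le5$ and $1\le p<4$, the noise $\eps_{1,k},\dots,\eps_{n,k}$ in the construction is centered and uncorrelated, with the same variance in all panels and under both hypotheses. Its law depends on $d$. Thus knowledge of the covariance matrix, and hence of the exact weights of \citet{Tor}, does not improve the rate.
\end{remark}

\paragraph{Perfect estimation.}
Now fix an infinite sequence of panels and observe the first $d$ of them. We call a sequence of estimates \emph{perfect} for a class of noises if $P(\hat u_d=u)\to1$ for every noise in the class, every $u$, all levels, and all jumps with $\liminf_d\bar\Delta_d>0$.

\begin{theorem}\label{thm:perfect}
Consider noises that satisfy Assumption \ref{as:stat}.
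\begin{enumerate}
\item If $n\ge6$, there is a perfect estimate for the class in which $\{\eps_{1,k}\}_{k\ge1}$ is tight.
\item If $n\ge3$, there is a perfect estimate for the class with $\sup_kE|\eps_{1,k}|<\infty$.
\item If $3\le n\le5$, there is no perfect estimate for the class with $\sup_k\sup_{x>0}xP(|\eps_{1,k}|>x)<\infty$. This remains true if the jumps are bounded and $\bar\Delta_d$ converges.
\end{enumerate}
In particular, bounded $p$-th moments permit perfect estimation if and only if $p\ge1$ or $n\ge6$.
\end{theorem}

\paragraph{Changes away from the edges.}
For $n\ge6$ and $p<2$, our lower bound confuses $u=1$ with $u=n-1$. From $n=7$ on, excluding these two points removes the need for moments.

\begin{theorem}\label{thm:interior}
Let $n\ge7$ and $2\le u\le n-2$. Suppose that Assumption \ref{as:stat} holds, that $P(|\xi_{1,k}|>K)\le1/4$ for all $k$, and that $\bar\Delta_d\ge\rho$. With a threshold depending only on $K,\rho,d$,
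\[
P(\hat u^{\rm sign}\ne u)\le n\exp(-c_Kd\rho^4),
\]
where $c_K>0$ depends only on $K$. The resulting order $d^{-1/4}$ is optimal already for independent Gaussian noise and any two candidate locations.
\end{theorem}

\subsection{Comparison with weighted CUSUM and denoising}

Let $\bar Y$ be the $n\times d$ data matrix with centered columns. With non-random weights, the weighted CUSUM statistic of \citet{Tor} is a function of $\bar Y\bar Y^T$. So is the set of changes found by total variation denoising, because that problem is equivariant under shifts of the columns and under $Y\mapsto YO$ for orthogonal $O$.

\begin{proposition}\label{prop:gram}
Let $n\ge3$ and $0<p<4$, and let $\rho=\rho(d)\in(0,1/2]$ satisfy $\rho=o(d^{1/p-1/2})$. Every estimate that is a function of $\bar Y\bar Y^T$ has worst-case error probability at least $1/2-o(1)$ over the models in the definition of $R_d(\rho)$.
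\end{proposition}

For $p<2$ such estimates fail even at $\rho=1/2$. For $2\le p<4$ they miss the rate $\rho_d$ by a power of $d$.

\section{Conclusion}\label{sec:concl}

For independent stationary panels with one common change, we determined how the smallest datable change depends on the number of moments. The answer is different for $n\le5$ and for $n\ge6$. Perfect estimation needs exactly one moment in the first case and only tightness in the second.

Our rate-optimal estimates are tuned with $p$ and $\rho$, and we have not studied adaptation. The heavy-tailed lower bounds let the noise law of a panel vary with its jump, so they do not cover identically distributed noise. We also leave open common factors, and the rate for $n=6$ and $p<2$ when the change is known not to be at an edge.

\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds}

Let $(\xi,\xi')$ denote two neighbouring noise increments of one panel, in either order. They have the same law. To treat the first two estimates together, we write $f(x,y)=g(x)$ for $\hat u^{\rm square}$.

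\begin{lemma}\label{lem:test}
Put $I=f(\xi+\Delta,\xi')-f(\xi,\xi')$ and let $G(\Delta)\ge\min(\Delta^2,1)$. Suppose that, for all panels and all $\Delta\in\R$,
\begin{equation}\label{eq:gain}
EI\ge c_0\big(G(\Delta)-\rho^2/2\big),
\end{equation}
and that $EI^2\le V_1G(\Delta)$ and $Ef(\xi,\xi')^2\le V_0$. If $\bar\Delta_d\ge\rho$ and the threshold is $c_0d\rho^2/4$, then
\[
P(\hat u\ne u)\le\frac{C}{c_0^2\,d}\Big(\frac{V_0}{\rho^4}+\frac{V_1}{\rho^2}\Big).
\]
\end{lemma}

\begin{proof}
Consider a comparison that involves the true $u$, and put $\Gamma=\sum_kG(\Delta_k)\ge d\rho^2$. The statistic $T$ is a difference of two sums. By stationarity, they would have equal means if there were no jumps.

If $u$ is favoured, the jumps enter only the first argument of the first sum. Hence $ET\ge c_0\Gamma/2$, and by independence $\Var T\le C(dV_0+V_1\Gamma)$. The mean exceeds the threshold by at least $c_0\Gamma/4$.

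If $u$ is not favoured, there are two possibilities. Either the jumps enter only the first argument of the second sum, and then the bounds on the mean and variance hold for $-T$. Or they do not enter $T$ at all, and then $ET=0$ and $\Var T\le4dV_0$. Apply Chebyshev's inequality in each case and sum over the $n-2$ comparisons.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}, parts 1 and 2]
Take $\ell=1$ if $p>1$ and $\ell=\log L$ if $p=1$, with $L$ larger than a suitable absolute constant. The function $g$ is even and nondecreasing in $|x|$. We have $\psi'=1$ on $(-L,L)$, $|\psi'|\le1$ almost everywhere, and $|\psi|\le L^2/\log L$. Since $E|\xi|\le2$, we also have $P(|\xi|>L/4)\le1/4$. Put $G(\Delta)=\min(\Delta^2,L^2)$ and $\beta=|E\psi(\xi)|$.

For $|\Delta|\le L/2$, Taylor's formula gives
\[
EI\ge-|\Delta|\beta+\tfrac12\Delta^2\big(1-2P(|\xi|>L/2)\big)\ge\tfrac14\Delta^2-|\Delta|\beta\ge\tfrac18\Delta^2-2\beta^2 .
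\]
For $|\Delta|>L/2$ we have $g(\xi+\Delta)\ge L^2/32$ on $\{|\xi|\le L/4\}$, whereas $Eg(\xi)\le2L^2/\log L\le L^2/128$. Hence $EI\ge L^2/64$. So \eqref{eq:gain} holds with $c_0=1/64$ whenever $\beta\le\rho/16$.

Let $1<p\le4$. Since $E\xi=0$, we get $\beta\le E|\xi|\ind\{|\xi|>L\}\le2^pL^{1-p}$. We can therefore take $L=C\rho^{-1/(p-1)}$. Here $|\psi|\le L$ and $g(x)\le e\min(x^2,L^2)$, so $V_1=CL^2$ and $V_0=CL^{4-p}$ are admissible. Both $V_0/\rho^4$ and $V_1/\rho^2$ are at most $C(L/\rho)^3$, which proves part 1.

Let $p=1$. For real $a,b$ put $r=|a|+|b|$. As a function of $\log|x|$, $\lambda$ is Lipschitz with constant $1/\ell$. Subtracting $\lambda(r)[(a-b)-a+b]=0$ gives
\[
|\psi(a-b)-\psi(a)+\psi(b)|\le\frac1\ell\sum_{x=a-b,\,a,\,b}|x|\log\frac r{|x|}\le\frac{3r}{e\ell}.
\]
Insert $(a,b)=(\eps_{2,k},\eps_{1,k})$ and use $E\psi(\eps_{2,k})=E\psi(\eps_{1,k})$. This yields $\beta\le3/\log L$, so we can take $L=e^{C/\rho}$. Since $|\psi|\le L^2$ and $g\le L^4$, the values $V_0=V_1=L^8$ are admissible, and part 2 follows.
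\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}, part 3]
The function \eqref{eq:f} is $2$-Lipschitz in $x$, as is its untruncated version, and
\[
0\le|\bar x|\big(1-|\Omega'(y)|\big)\le f(x,y)\le1+2|\bar x|.
\]
Choose $K\ge1$ with $P(|\xi|>K)\le1/4$ for all panels, and put $G(\Delta)=\min(\Delta^2,|\Delta|,M)$.

The remainder $U(x,\Delta)=\Omega(x+\Delta)-\Omega(x)-\Delta\Omega'(x)$ is nonnegative. For $|x|\le K$ it is at least a positive constant, depending on $K$, times $\min(\Delta^2,|\Delta|)$. This follows from $\Omega''>0$ for $|\Delta|\le1$, and from convexity in $\Delta$ for $|\Delta|>1$. So there is $c_1=c_1(K)>0$ with
\[
EU(\xi,\Delta)\ge c_1\min(\Delta^2,|\Delta|),\qquad 16c_1\le1-\Omega'(K).
\]
We claim that \eqref{eq:gain} holds with $c_0=c_1/2$ provided that
\begin{equation}\label{eq:M}
M\ge4K,\qquad P(|\xi|>M/2)\le c_1\rho/16,\qquad 1+2E\min(|\xi|,M)\le c_1M .
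\end{equation}

Let $|\Delta|\le M/2$. Without truncation, $I$ would equal $U(\xi,\Delta)+\Delta(\Omega'(\xi)-\Omega'(\xi'))$, and the second term has mean zero. Truncation changes $I$ by at most $4|\Delta|\ind\{|\xi|>M/2\}$. Since $|\Delta|\rho\le G(\Delta)+\rho^2$,
\[
EI\ge c_1G(\Delta)-\tfrac14c_1|\Delta|\rho\ge\tfrac12c_1\big(G(\Delta)-\rho^2/2\big).
\]
Let $|\Delta|>M/2$. With probability at least $1/2$ we have $|\xi|,|\xi'|\le K$, and then $f(\xi+\Delta,\xi')\ge(M/4)(1-\Omega'(K))\ge4c_1M$. Since $Ef(\xi,\xi')\le c_1M$, we obtain $EI\ge c_1M\ge c_1G(\Delta)$. This proves the claim.

Under Assumption \ref{as:mom}, $K$ depends only on $p$, and \eqref{eq:M} holds for $M=C\rho^{-1/p}$. Moreover $I^2\le16\min(\Delta^2,M^2)\le16MG(\Delta)$, and $Ef(\xi,\xi')^2\le CM^{2-p}$ for $p\le2$. Lemma \ref{lem:test} gives the bound $C(M^{2-p}\rho^{-4}+M\rho^{-2})/d\le C\rho^{-3-2/p}/d$.
\end{proof}

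\begin{proof}[Proof of the error bound in Theorem \ref{thm:interior}]
Fix $x,y,\Delta$. Let $s_1,s_2,s_3$ be the signs of
\[
Z_1-x,\qquad Z_2-y,\qquad x+y+\Delta-Z_1-Z_2 .
\]
These three numbers sum to $\Delta$. So, almost surely, their signs agree exactly when $(Z_1,Z_2)$ lies in the triangle $\mathcal T$ with vertices $(x,y)$, $(x+\Delta,y)$ and $(x,y+\Delta)$. This holds for either sign of $\Delta$. Take expectations in
\[
4\cdot\ind\{s_1=s_2=s_3\}=1+s_1s_2+s_1s_3+s_2s_3
\]
and subtract the same identity for $\Delta=0$. We obtain
\begin{equation}\label{eq:triangle}
f_1(x,y+\Delta)+f_2(x+\Delta,y)-(f_1+f_2)(x,y)=4P\big((Z_1,Z_2)\in\mathcal T\big).
\end{equation}
If $|x|,|y|\le K$, then $\mathcal T$ contains a triangle of area $\min(\Delta^2,1)/2$ inside $[-K-1,K+1]^2$.

Apply \eqref{eq:triangle} with $(x,y)=(\xi_{0,k},\xi_{h,k})$, which lies in $[-K,K]^2$ with probability at least $1/2$. By stationarity, $EW(u,h)$ exceeds the baseline $\sum_kE(f_1+f_2)(\xi_{0,k},\xi_{h,k})$ by at least $c'd\rho^2$, with $c'=c'(K)>0$. Any $W(i,h)$ that does not involve the increments at $u$ has this baseline as its mean. For $h=2$ the same is true of $W_0(j)$.

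Inspection of the table now gives $ET\ge c'd\rho^2$ if $u$ is favoured, and $ET\le0$ if $u$ is the other member of the pair. The $d$ summands of $T$ are independent and lie in $[-4,4]$. Use the threshold $c'd\rho^2/2$, Hoeffding's inequality and a union bound.
\end{proof}

\subsection{Reduction to two hypotheses}

We use Le Cam's method and the following standard facts \citep[Section 2.4]{Tsybakov}. The total variation distance is at most $H$. The quantity $H^2$ is at most the $\chi^2$-divergence, is jointly convex, is subadditive over products, and does not increase under measurable maps.

For $0<\delta\le1$, a \emph{$\delta$-prior} is a random pair $(\Delta,\{\eps_i\})$ such that $\Delta\in\{0,\pm\delta\}$, $P(\Delta\ne0)\ge1/2$, and $\{\eps_i\}$ is strictly stationary given $\Delta$. When we attach a $\delta$-prior to a location $v$, we write $Q_v$ for the law of the increments of $(\eps_i+\Delta\ind\{i>v\})_{i=1}^n$.

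\begin{lemma}\label{lem:lecam}
Attach $\delta$-priors to two locations $v\ne w$. Suppose that both satisfy $E(|\eps_1|^p\mid\Delta)\le\vartheta^p$ with $\vartheta\ge1$. Then
\[
R_d\big(\delta/(2\vartheta)\big)\ge\tfrac12-\tfrac12\sqrt d\,H(Q_v,Q_w)-e^{-d/8},
\]
even if $u$ is known to lie in $\{v,w\}$.
\end{lemma}

\begin{proof}
Draw $u$ uniformly from $\{v,w\}$, and draw the panels independently from the attached prior. Add independent levels $\mu_k$, uniform on $[-L_k,L_k]$. The joint law of $Y_{1,k}$ and the increments of panel $k$ is within total variation distance
\begin{equation}\label{eq:levels}
E\min\big(1,|\eps_1|/(2L_k)\big)
\end{equation}
of the product of the uniform law and $Q_u$. This tends to zero as $L_k\to\infty$. In the limit, every estimate has average error at least $\frac12(1-\sqrt dH(Q_v,Q_w))$.

Now divide the data by $\vartheta$. Given $u$, the levels and the jumps, Assumptions \ref{as:stat} and \ref{as:mom} hold. By Hoeffding's inequality, at least $d/4$ jumps are nonzero except with probability at most $e^{-d/8}$. In that case $\bar\Delta_d\ge\delta/(2\vartheta)$.
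\end{proof}

The Gaussian bound is classical \citep[cf.][]{IS}. Let the $\eps_i$ be independent standard normal, and let $\Delta=\pm\delta$ have a fair sign. The $\chi^2$-divergence of such a panel from pure noise is $\cosh((n-v)\delta^2)-1$. Hence
\begin{equation}\label{eq:gauss}
H^2(Q_v,Q_w)\le C\delta^4\qquad\text{for all }v\ne w .
\end{equation}
With Lemma \ref{lem:lecam}, this proves the last assertion of Theorem \ref{thm:interior}.

\subsection{Hiding a change at the edge}

\begin{proposition}\label{prop:edge}
Let $n\ge3$, $0<p\le2$ and $\delta=1/N$ with $N\in\mathbb N$. There are $\delta$-priors at $1$ and at $n-1$ with $E(|\eps_1|^p\mid\Delta)\le1+n/2$ and $H^2(Q_1,Q_{n-1})\le n\delta^{3+2/p}/8$.
\end{proposition}

\begin{proof}
Consider a stationary Markov chain with a \emph{marker} state, a \emph{calm} state and $n$ \emph{wild} states. The wild states are passed through in a fixed order, and the last one leads to the marker. From the marker and from the calm state, the chain moves to the first wild state with probability $1/(2N)$, and to the calm state otherwise. The marker and each wild state have stationary probability $1/(n+2N)$. The calm state has probability $(2N-1)/(n+2N)$.

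Let $s=\pm1$ be an independent fair sign and $M=N^{1/p}$. Given $s$ and the chain, draw the $\eps_i$ independently. In the marker state put $\eps_i=s$. In the calm state let $\eps_i$ be uniform on $\mathcal I=\{j\delta:j\in\mathbb Z,\ |j|<N\}$. In a wild state let it be centered normal with variance $M^2$. Given $s$, this sequence is stationary, and $E(|\eps_1|^p\mid s)\le1+nM^p/(2N)=1+n/2$.

Let $Q$ be the law of the increments when a jump $s\delta$ is added at location $1$, and let $P$ be their law without a jump. Then $Q$ is also the law of the increments of
\[
\eps^*=(\eps_1-s\delta,\eps_2,\dots,\eps_n).
\]

First condition on the state at time $1$ not being wild. No marker occurs at times $2,\dots,n$, and the marker and the calm state have the same transition probabilities. Hence $(\eps_2,\dots,\eps_n)$ is independent of $(s,\eps_1)$. Given $s$, the variable $\eps_1$ is uniform on $\mathcal I\cup\{s\}$, so $\eps_1-s\delta$ is uniform on $\mathcal I\cup\{-s\}$. As $s$ is fair, $\eps^*$ and $(\eps_1,\dots,\eps_n)$ have the same conditional law.

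The state at time $1$ is wild with probability at most $n\delta/2$. In that case, given $s$ and the chain, the two vectors differ by a shift of size $\delta$ in one independent normal coordinate. The squared Hellinger distance of the conditional laws is at most $\delta^2/(4M^2)$. By convexity, $H^2(Q,P)\le n\delta^3/(8M^2)$.

Reversing time gives laws $Q'$ and $P'$ at the same distance, with the jump at $n-1$. The mixtures $Q_1=\frac12(Q+P')$ and $Q_{n-1}=\frac12(P+Q')$ come from $\delta$-priors, and convexity gives the claim.
\end{proof}

\subsection{Moving a change in a panel of length five}

\begin{proposition}\label{prop:five}
Let $n=5$. There is an absolute constant $\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and $J\in\{1,2,\dots\}\cup\{\infty\}$ there are $\delta$-priors at $2$ and at $3$ with $P(\Delta\ne0)=1/2$ such that, for all $0<p\le4$ and $x>0$,
\begin{gather*}
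H^2(Q_2,Q_3)\le C\delta^3\,8^{-J},\\
E(|\eps_1|^p\mid\Delta)\le C\Big(1+\delta\sum_{j=0}^J2^{j(p-1)}\Big),\qquad P(|\eps_1|>x\mid\Delta)\le C/x .
\end{gather*}
In particular $Q_2=Q_3$ if $J=\infty$. If $J<\infty$, then given $\Delta$ the variables $\eps_1,\dots,\eps_5$ are centered and uncorrelated, with a variance that depends neither on $\Delta$ nor on the location.
\end{proposition}

The case $J=\infty$ is related to an observation of \citet{CS}: a sum of two dependent symmetric variables without means can be symmetric about a nonzero point. Here the whole joint law of four increments has to be matched.

Call a function $F$ on $\R^l$ \emph{consistent} if $F(\theta,0)=F(0,\theta)$ for all $\theta\in\R^{l-1}$. If a law on $\R^5$ has a consistent characteristic function, then its first four and its last four coordinates have the same law. It therefore extends to a stationary Markov chain of order four. For each $l$ define
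\[
D:\R^l\to\R^{l+1},\qquad Dt=(-t_1,\,t_1-t_2,\,\dots,\,t_{l-1}-t_l,\,t_l).
\]
If a vector has characteristic function $F(\theta)$, its increments have characteristic function $F(Dt)$. Note that $D(t,0)=(Dt,0)$ and $D(0,t)=(0,Dt)$.

A \emph{symbol of order $r$} is a real function $F$ on $\R^l$ that is smooth off the origin, vanishes at the origin, and satisfies
\[
|\partial^\alpha F(\theta)|\le C_{\alpha,R}\,|\theta|^{r-|\alpha|}\qquad(0<|\theta|\le R)
\]
for all multi-indices $\alpha$ and all $R$. It may depend on $\delta\in(0,1/10]$, but the constants may not. Orders add under multiplication.

Fix a smooth $\eta:\R\to[0,1]$ with $\eta=0$ on $(-\infty,1/2]$ and $\eta=1$ on $[3/4,\infty)$. For a fixed linear map $\pi$ and a symbol $F$ put
\[
F[\pi](\theta)=\eta\big(|\pi\theta|^2/|\theta|^2\big)\,F(\pi\theta).
\]
This is a symbol of the same order, because $|\pi\theta|$ and $|\theta|$ are comparable on its support. Finally, fix a smooth radial cutoff $\chi$, with the same profile in every dimension, such that $\chi=1$ on $\{|\theta|\le1\}$ and $\chi=0$ on $\{|\theta|\ge2\}$.

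The next lemma lets us pass from increments to levels.

\begin{lemma}\label{lem:lift}
Let $F$ be a consistent symbol on $\R^l$.
\begin{enumerate}
\item If $l\ge2$, there is a symbol $F^+$ on $\R^{l+1}$ with $F^+(\theta,0)=F^+(0,\theta)=F(\theta)$.
\item If $l\ge1$, there is a consistent symbol $F^*$ on $\R^{l+1}$ with $F^*(Dt)=F(t)$.
\end{enumerate}
Both have the order of $F$. They are even if $F$ is even, and odd if $F$ is odd.
\end{lemma}

\begin{proof}
For $l\ge2$ put $F_0(\theta)=F(\theta,0)=F(0,\theta)$. This is a consistent symbol on $\R^{l-1}$.

For part 1, let $\pi_1$, $\pi_2$ and $\pi_{12}$ delete the last coordinate, the first coordinate, and both of them. Put $F^+=F[\pi_1]+F[\pi_2]-F_0[\pi_{12}]$. At $(\theta,0)$ the first term equals $F(\theta)$ and the other two cancel. At $(0,\theta)$ the second term equals $F(\theta)$ and the other two cancel.

We prove part 2 by induction. For $l=1$ take $F^*(\theta)=\eta(-2\theta_1\theta_2/|\theta|^2)F(\theta_2)$. On its support $|\theta_2|\ge|\theta|/4$, so it is a symbol. It vanishes on both axes and equals $F(t)$ at $(-t,t)$.

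For $l\ge2$ let $F_1=(F_0^*)^+$ and $F_2(t)=F(t)-F_1(Dt)$. Then $F_2(t)=0$ whenever $t_1=0$ or $t_l=0$. Define $\pi:\R^{l+1}\to\R^l$ by $(\pi\theta)_1=-\theta_1$ and $(\pi\theta)_i=\sum_{j>i}\theta_j$ for $2\le i\le l$. Then $\pi Dt=t$ and $(\pi\theta)_l=\theta_{l+1}$. Put
\[
F^*(\theta)=F_1(\theta)+\eta\big(|D\pi\theta|^2/|\theta|^2\big)\,F_2(\pi\theta).
\]
The second term is a symbol, since $|\pi\theta|\ge c|\theta|$ on its support. It vanishes when $\theta_1=0$ or $\theta_{l+1}=0$, so $F^*$ is consistent. Also $F^*(Dt)=F_1(Dt)+F_2(t)=F(t)$. All cutoffs are even, so parity is preserved.
\end{proof}

From now on we write
\[
\sigma(x)=\frac{\sin\delta x}{\delta},\qquad\kappa(x)=\frac{1-\cos\delta x}{\delta^2},\qquad\tau(x)=\frac{\tan(\delta x/2)}{\delta}.
\]

\begin{lemma}\label{lem:key}
On $\R^5$ there are consistent odd symbols $A,B$ of order $1$ and a consistent even symbol $S$ of order $2$ such that
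\begin{equation}\label{eq:key}
\sigma(t_2)A(Dt)-\sigma(t_3)B(Dt)-S(Dt)=\kappa(t_2)-\kappa(t_3)\qquad(t\in\R^4,\ |t|\le2).
\end{equation}
\end{lemma}

\begin{proof}
On $[-10,10]$ the functions $\sigma(x)/x$, $\tau(x)/x$ and $\kappa(x)/x^2$ are smooth, with all derivatives bounded uniformly in $\delta\le1/10$. For $0<|(x,y)|\le5$ define $h_1(x,y)$ and $h_2(x,y)$ by the linear system
\begin{equation}\label{eq:system}
\begin{aligned}
\sigma(y)\,h_1+(\sigma(y)-\sigma(x))\,h_2&=\tau(x+y)-\tau(x),\\
(\sigma(y)-\sigma(x))\,h_1-\sigma(x)\,h_2&=\tau(x+y)-\tau(y).
\end{aligned}
\end{equation}
The system is elliptic. Indeed, its determinant has absolute value
\[
\sigma(x)^2-\sigma(x)\sigma(y)+\sigma(y)^2\ge\tfrac12\big(\sigma(x)^2+\sigma(y)^2\big)\ge\tfrac14(x^2+y^2).
\]
By Cramer's rule, $h_1$ and $h_2$ are even and satisfy the symbol bounds of order $0$ on this ball. The second equation gives $h_1(0,y)=0$, and the first gives $h_2(x,0)=0$.

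Let $\pi_1(x,y,z)=(x,y)$, $\pi_2(x,y,z)=(y,z)$ and $h=h_1[\pi_1]+h_2[\pi_2]$. Then $h(x,y,0)=h_1(x,y)$ and $h(0,x,y)=h_2(x,y)$. With $\omega=\chi(\cdot/2)$, define on $\R^3$
\[
a=\omega\cdot\big[\tau(x+y)+(\sigma(z)-\sigma(y))h\big],\qquad
b=\omega\cdot\big[\tau(y+z)+(\sigma(y)-\sigma(x))h\big],
\]
extended by zero outside the support of $\omega$. These are odd symbols of order $1$. The first equation of \eqref{eq:system} says that $a$ is consistent, and the second says that $b$ is consistent. The trigonometric identity $\kappa(y)-\kappa(x)=(\sigma(y)-\sigma(x))\tau(x+y)$ gives
\begin{equation}\label{eq:ab}
(\sigma(y)-\sigma(x))\,a-(\sigma(z)-\sigma(y))\,b=\omega\cdot\big[2\kappa(y)-\kappa(x)-\kappa(z)\big].
\end{equation}

Put $A=(a^*)^+$ and $B=(b^*)^+$. For $t\in\R^3$ we have $A(D(t,0))=A(D(0,t))=a(t)$, and likewise for $B$. Consider the even symbol of order $2$ on $\R^4$
\[
s(t)=\omega(t)\big[\kappa(t_3)-\kappa(t_2)\big]+\sigma(t_2)A(Dt)-\sigma(t_3)B(Dt).
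\]
The difference $s(x,y,z,0)-s(0,x,y,z)$ equals the left side of \eqref{eq:ab} minus its right side. So $s$ is consistent. Take $S=s^*$ and note that $\omega(t)=1$ for $|t|\le2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:five}]
We write $\hat q(\theta)=\int e^{i\theta\cdot x}q(x)\,dx$.

\emph{Step 1: densities on dyadic scales.} Let $\varphi$ be the probability density proportional to the convolution of $(\sin(x/18)/x)^6$ with $e^{-x^2}$. It is even, $\hat\varphi$ vanishes outside $[-1/3,1/3]$, and
\[
c(1+|x|)^{-6}\le\varphi(x)\le C(1+|x|)^{-6}.
\]
For $j\ge0$ and $x\in\R^5$ put
\[
\Phi_j(x)=\prod_{i=1}^52^{-j}\varphi(2^{-j}x_i),\qquad\Psi=\sum_{j=0}^J2^{-j}\Phi_j .
\]
For $0<r\le1$ we have $\int r^{-1}\varphi(y/r)\varphi(x-y)\,dy\le C\varphi(x)$. This is clear for $|x|\le1$. For $|x|>1$, use $\varphi(x-y)\le C\varphi(x)$ when $|y|\le|x|/2$, and $r^{-1}\varphi(y/r)\le C\varphi(x)$ otherwise. Consequently
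\begin{equation}\label{eq:conv}
\Phi_i*\Phi_j\le C\,\Phi_{\max(i,j)},\qquad\Psi*\Psi\le C\,\Psi .
\end{equation}

\emph{Step 2: kernels.} We use a Littlewood--Paley decomposition. Put $\chi_j(\theta)=\chi(2^j\theta)-\chi(2^{j+1}\theta)$ and $\Lambda=\sum_{0\le j<J}\chi_j$. Let $F$ be a symbol of order $r$ on $\R^5$. The functions $2^{rj}(\chi_jF)(2^{-j}\,\cdot)$ have a common compact support and uniformly bounded derivatives of each order. Their inverse Fourier transforms are therefore bounded by $C(1+|x|)^{-30}\le C\Phi_0(x)$. After rescaling, $\chi_jF$ is the Fourier transform of a function bounded in absolute value by $C2^{-rj}\Phi_j$.

Summing over $j$, we obtain integrable functions $K_A,K_B,K_S$ with
\[
\hat K_A=-i\Lambda A,\quad\hat K_B=-i\Lambda B,\quad\hat K_S=\Lambda S,\qquad|K_A|,\,|K_B|,\,|K_S|\le C\Psi .
\]
They are real by parity, and each has integral zero. For $J=\infty$ the sums converge in $L^1$.

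\emph{Step 3: the noise laws.} Let $q$ be the probability density proportional to $\Phi_0+C_0\delta\Psi$, where $C_0\delta\le1/2$. Then $C_0\delta\Psi/2\le q\le2\Psi$. By \eqref{eq:conv}, each of the three kernels satisfies $|q*K|\le C_1\Psi$, with $C_1$ independent of $C_0$, $\delta$ and $J$. Choose $C_0=4C_1$ and $\delta_0=\min(1/10,1/(2C_0))$. Then $\delta|q*K|\le q/2$. Hence
\[
q^A_\pm=q\pm\delta\,q*K_A,\qquad q^B_\pm=q\pm\delta\,q*K_B,\qquad q^S=q+\delta^2\,q*K_S
\]
are probability densities between $q/2$ and $3q/2$. The functions $\hat q,\Lambda,A,B,S$ are all consistent. So each of these densities, and $q$ itself, is the law of five consecutive terms of a stationary sequence.

Under both priors let $\Delta$ take the values $\delta,-\delta,0$ with probabilities $\frac14,\frac14,\frac12$. At location $2$ the corresponding noise densities are $q^A_+,q^A_-,q$. At location $3$ they are $q^B_+,q^B_-,q^S$.

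All these densities are at most $\frac32(\Phi_0+C_0\delta\Psi)$. This gives the moment bound. It also gives
\[
P(|\eps_1|>x\mid\Delta)\le C\sum_{j\ge0}2^{-j}\min(1,4^j/x^2)\le C/x .
\]
If $J<\infty$, then $\Lambda$ vanishes near the origin, so all densities have the first and second moments of $q$. Since $q$ is a mixture of laws with independent, identically distributed and symmetric coordinates, the last assertion of the proposition follows.

\emph{Step 4: the distance.} A jump $\pm\delta$ at location $v$ multiplies the characteristic function of the increments by $e^{\pm i\delta t_v}$. Moreover
\[
\tfrac12\sum_\pm e^{\pm i\delta t_2}(1\mp i\delta\Lambda A)=1+\delta^2\big(\sigma(t_2)\Lambda A-\kappa(t_2)\big),
\]
and similarly with $t_3$ and $B$. With $\hat q,\Lambda,A,B,S$ evaluated at $Dt$, we therefore have
\begin{align*}
\hat Q_2(t)&=\hat q\cdot\Big[1+\frac{\delta^2}2\big(\sigma(t_2)\Lambda A-\kappa(t_2)\big)\Big],\\
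\hat Q_3(t)&=\hat q\cdot\Big[1+\frac{\delta^2}2\big(\sigma(t_3)\Lambda B-\kappa(t_3)+\Lambda S\big)\Big].
\end{align*}
If $\hat q(Dt)\ne0$, then $|Dt|<1$, and hence $|t|\le\sqrt3\,|Dt|<2$. So \eqref{eq:key} yields, for all $t$,
\[
\hat Q_2(t)-\hat Q_3(t)=\frac{\delta^2}2\,\hat q(Dt)\big(1-\Lambda(Dt)\big)\big(\kappa(t_3)-\kappa(t_2)\big).
\]
If $J=\infty$, then $\Lambda(\theta)=1$ for $0<|\theta|<1$, and thus $Q_2=Q_3$.

If $J<\infty$, then $1-\Lambda(\theta)=\chi(2^J\theta)$ for $|\theta|<1$. So $Q_2-Q_3$ is the image under differencing of the signed density $\delta^2\,q*K_J$, where
\[
\hat K_J(\theta)=\tfrac12\chi(2^J\theta)\big(\kappa(\theta_4+\theta_5)-\kappa(\theta_3+\theta_4+\theta_5)\big).
\]
The functions $4^J\hat K_J(2^{-J}\,\cdot)$ have a common compact support and uniformly bounded derivatives of each order. As in Step 2, $|K_J|\le C4^{-J}\Phi_J$. Since $q$ is a mixture of $\Phi_0,\dots,\Phi_J$, \eqref{eq:conv} gives $|q*K_J|\le C4^{-J}\Phi_J$.

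Let $\nu$ be the image of $\Phi_J$ under differencing. We have shown that $|Q_2-Q_3|\le C\delta^24^{-J}\nu$. The component with $\Delta=0$ gives $Q_2\ge c\,\delta\,2^{-J}\nu$. Therefore
\[
H^2(Q_2,Q_3)\le\int\frac{(dQ_2-dQ_3)^2}{dQ_2}\le C\,\frac{\delta^4\,16^{-J}}{\delta\,2^{-J}}=C\delta^3\,8^{-J}.\qedhere
\]
\end{proof}

\subsection{Proofs of the remaining statements}

\begin{proof}[Proof of Theorem \ref{thm:main} and Remark \ref{rem:white}]
The upper bounds follow from Proposition \ref{prop:upper}, since Assumption \ref{as:mom} for one exponent implies it for all smaller exponents.

For the lower bounds we apply Lemma \ref{lem:lecam}, and we take $c'>0$ small. The order $d^{-1/4}$ follows from \eqref{eq:gauss} with $\delta=c'd^{-1/4}$. For $n\ge6$ and $p<2$, use Proposition \ref{prop:edge} with $N=\lceil1/(c'\rho_d)\rceil$.

Let $n\le5$ and $p<4$. Deleting the first observation in Proposition \ref{prop:five} gives priors at locations $1$ and $2$ for $n=4$. Deleting the last observation as well gives such priors for $n=3$. Neither step increases $H$. We choose $J$ as follows.
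\begin{itemize}
\item If $1<p<4$, let $J$ be the least integer with $2^J\ge\delta^{-1/(p-1)}$. Then $H^2\le C\delta^{3p/(p-1)}$.
\item If $p=1$, let $J=\lceil1/\delta\rceil$. Then $H^2\le C8^{-1/\delta}$.
\item If $p<1$, let $J=\infty$ and $\delta=\delta_0$. Then $H=0$.
\end{itemize}
In each case the conditional $p$-th moments are bounded by a constant that does not depend on $\delta$. In the first two cases take $\delta=c'\rho_d$, which makes $\limsup_d dH^2$ as small as we wish. Lemma \ref{lem:lecam} completes the proof. The remark follows from the constructions and the last assertion of Proposition \ref{prop:five}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perfect}]
For part 1 use $\hat u^{\rm linear}$ with $M=d^{1/4}$ and threshold $d^{7/8}$. Fix $0<\rho<\liminf_d\bar\Delta_d$. By tightness, a suitable $K$ exists and \eqref{eq:M} holds for all panels once $d$ is large. So \eqref{eq:gain} holds. As in Lemma \ref{lem:test}, $ET\ge c_0\rho^2d/2$ when $u$ is favoured, and $ET\le0$ when $u$ is the other member of the pair. Since $0\le f\le1+2M$, the standard deviation of $T$ is $O(d^{3/4})$. Chebyshev's inequality gives consistency.

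For part 2 divide the data by $\log\log d$, and apply part 2 of Proposition \ref{prop:upper} with $\rho=(\log d)^{-1/2}$. For large $d$ the rescaled data satisfy its assumptions, because the size of the change is at least $\bar\Delta_d/\log\log d$. The error bound tends to zero.

For part 3 take the priors of Proposition \ref{prop:five} with $\delta=\delta_0$ and $J=\infty$, shortened as above if $n<5$. Draw infinitely many panels as in Lemma \ref{lem:lecam}, with $L_k$ so large that \eqref{eq:levels} is at most $2^{-k-2}$ under both priors. The increments have the same law under both priors. Hence, for every $d$, the two laws of the data are within total variation distance $1/2$. The two average error probabilities of any estimate therefore sum to at least $1/2$.

Almost every draw of $(\mu_k,\Delta_k)_{k\ge1}$ defines a model in the stated class, with $|\Delta_k|\le\delta_0$ and $\bar\Delta_d^2\to\delta_0^2/2$. For a perfect estimate both average errors would tend to zero by dominated convergence, which is a contradiction. The final assertion follows because this class has bounded $p$-th moments for every $p<1$, and because bounded moments imply tightness.
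\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gram}]
Let the first $d_1=\lceil d/4\rceil$ panels have jump $2\rho$ and no noise, so that $\bar\Delta_d\ge\rho$. Put $h=2\rho\sqrt{d_1}$ and $\gamma=\min(h^{-p},1/n)$. The other panels have no jump. With probability $n\gamma$, the noise of such a panel equals $\pm h$, with a fair sign, on one uniformly chosen residue class modulo $n$, and is zero elsewhere. With the remaining probability it is identically zero. This noise is stationary and has $p$-th absolute moment $\gamma h^p\le1$.

Let $N_j$ count the panels with a spike at time $j$, and let $\bar e_j$ be the centered $j$-th unit vector in $\R^n$. Then $\bar Y\bar Y^T=h^2\sum_jN_j'\bar e_j\bar e_j^T$. Here $N'$ arises from $(N_1,\dots,N_n)$ by adding $1$ to the first entry if $u=1$, and to the last entry if $u=n-1$.

Given $N=N_1+N_n$ and the other counts, $N_1$ is binomial with parameters $N$ and $1/2$. Its total variation distance from $N_1+1$ equals its largest point probability, which is at most $(N+1)^{-1/2}$. Finally, $N$ is binomial with parameters $d-d_1$ and $2\gamma$, and $d\gamma\to\infty$ by the condition on $\rho$. So the total variation distance between the two laws of $\bar Y\bar Y^T$ tends to zero.
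\end{proof}

\end{document}
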